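\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\full}{\mathrm{full}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\epsilon}
\newcommand{\bq}{\bar q}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\large\bf Regression model selection via the constrained minimum criterion\\ when Wilks' theorem fails}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} The constrained minimum criterion selects the smallest regression model that passes a likelihood ratio test at level $\alpha$. For a fixed number $p$ of predictors, Tsao showed that it finds the true model with asymptotic probability at least $1-\alpha$. For logistic and Poisson regression, we replace this bound by an asymptotically exact formula that holds for fixed designs with $p=o(n)$. For normal predictors and a sparse true model, we show that the bound holds precisely when $p=o(n^{2/3})$ in logistic regression and $p=o(n^{4/5})$ in Poisson regression. Beyond these orders the selection probability tends to zero. We then give a data-driven critical value, with no tuning parameter besides $\alpha$, that restores the bound for normal predictors even when $p$ is proportional to $n$, up to the existence threshold of the maximum likelihood estimator.

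\section{Introduction}

A regression analysis often starts with more predictors than it needs, and one wants to find those that affect the response. We study this problem when the number of predictors grows with the sample size. Given the $n\times(p+1)$ design matrix $X$, whose first column is $\mathbf 1$ and whose rows are $x_i^T$, let $Y_1,\dots,Y_n$ be independent with negative log-likelihood
\[
F(\eta)=\sum_{i=1}^n\{b(\eta_i)-Y_i\eta_i\},\qquad \eta=X\beta .
\]
Here $b(\eta)=m\log(1+e^\eta)$ for logistic regression with a fixed number $m$ of trials, and $b(\eta)=e^\eta$ for Poisson regression. A model is a set $M\subset\{1,\dots,p\}$, and the intercept is always included. We write $\beta^t$ for the true parameter, $\eta^t=X\beta^t$, $M^t$ for the set of non-zero slopes, $s=|M^t|$, and $\beta_{\min}=\min_{j\in M^t}|\beta^t_j|$. These quantities may depend on $n$.

Information criteria balance fit and size through a penalty. The constrained minimum criterion (CMC) instead minimizes the size among models that a test does not reject. Tsao (2021) studied it for Gaussian linear models, and Tsao (2024a) extended it to general regression models. Theorem 2.1 of the latter paper assumes that $p$ and $\beta^t$ are fixed and that Wilks' theorem holds. Under regularity conditions it concludes that (i) the CMC estimator is consistent, and (ii) the true model is selected with asymptotic probability at least $1-\alpha$. Tsao (2024b) obtained selection consistency by letting $\alpha\to0$, again for fixed $p$. Related procedures are the fence method of Jiang, Rao, Gu and Nguyen (2008) and the model confidence sets of Zheng, Ferrari and Yang (2019), whose limit theorem covers identically distributed exponential families with $p=o(n^{2/3})$.

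The obstacle to larger $p$ is the $\chi^2$ calibration. Portnoy (1988) justified it for exponential families with $p=o(n^{2/3})$, and Chardon, Pathak and Zhivotovskiy (2026) identified this order as the boundary for a logistic model with random design. When $p$ is proportional to $n$, the calibration fails even for a single logistic coefficient (Sur, Chen and Cand\`es, 2019; Sur and Cand\`es, 2019). These results concern one hypothesis. The CMC must accept the true model while rejecting all its competitors of equal or smaller size.

We improve the theorem of Tsao (2024a) for logistic and Poisson regression in three ways. First, we find the selection probability for fixed designs with $p=o(n)$, without assuming Wilks' theorem. Second, for normal predictors we determine the dimensions in which the bound $1-\alpha$ is true. Third, we recalibrate the criterion so that both conclusions extend to $p$ proportional to $n$. The selection results allow a growing true model and shrinking coefficients. Their basic signal requirement is
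\begin{equation}\label{signal}
n\beta_{\min}^2/d_n\to\infty,\qquad d_n=\sqrt p+s\log(ep).
\end{equation}
Thus an active variable may contribute far less to the log-likelihood ratio than the inactive variables, whose total contribution is of order $p$.

Sections 2, 3 and 4 contain these three results in turn, and Section 5 discusses their scope. Throughout, $c$ and $C$ are positive constants that may change from line to line, and ``with high probability'' means with probability tending to one.

\section{The constrained minimum criterion}

Let $F_M$ be the infimum of $F(X\beta)$ over vectors $\beta$ whose slopes vanish outside $M$, and let $F_\full$ be this infimum for the full model. The log-likelihood ratios of a model and of a vector are
\[
\lambda(M)=2(F_M-F_\full),\qquad \lambda(\beta)=2\{F(X\beta)-F_\full\}.
\]
A model is plausible if $\lambda(M)\le c_n$, where $c_n=\chi^2_{1-\alpha,p+1}$ is the $(1-\alpha)$th quantile of $\chi^2_{p+1}$. The CMC selection $\hat M_\alpha$ is the smallest plausible model, with ties broken by likelihood. The CMC solution $\hat\beta_\alpha$ is its maximum likelihood estimator.

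In this section $X$ is deterministic. Put $w_i=b''(\eta_i^t)$, ${\cal I}=\sum_iw_ix_ix_i^T$ and $\bq=\max_ix_i^T{\cal I}^{-1}x_i$. We need three assumptions. The first fixes the scale of the design:
\begin{equation}\label{a1}
{\cal I}\succeq cnI,\qquad \max_j{\cal I}_{jj}\le Cn,\qquad \max_{i,j}x_{ij}^2\log(ep)\le Cn .
\end{equation}
The second limits the influence of single observations:
\begin{equation}\label{a2}
\bq\to0,\qquad s\bq=o(\sqrt p).
\end{equation}
The third says that no small group of observations carries nearly all the information in some direction. For some $K_n$ with $K_n/(p+d_n)\to\infty$,
\begin{equation}\label{a3}
\sum_{i\notin J}w_ix_ix_i^T\succeq c\,{\cal I}\quad\text{whenever}\quad\sum_{i\in J}w_i\le K_n .
\end{equation}

For fixed $p$, all three follow from the usual conditions that ${\cal I}/n$ has a positive definite limit and $\max_i\|x_i\|^2=o(n)$, on taking $K_n=1/(2\bq)$. In general they imply $p=o(n)$, since $p+1\le\bq\sum_iw_i\le C\bq n$. They impose no slower growth. For example, they hold with high probability, with $\bq=O(p/n)$, if the predictors are independent random signs, $\|\beta^t\|_1$ is bounded and $p+s^2=o(n)$. Indeed, $X^TX\preceq CnI$ in that case, and the small-ball argument in the proof of Lemma \ref{aux} gives (\ref{a3}) with $K_n=cn$.

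We measure the failure of Wilks' theorem by the number
\[
\Delta_n=\operatorname{median}\{\lambda(\beta^t)\}-\operatorname{median}(\chi^2_{p+1}).
\]

\begin{thm}\label{thm1}
Assume (\ref{a1})--(\ref{a3}). Let $\alpha\in(0,1)$ be fixed, or let it depend on $n$ with $\limsup\alpha<1$ and $c_n=O(p)$. Then $\Delta_n=O(p\bq)+o(\sqrt p)$, and (i) the CMC solution is consistent, with
\[
\|\hat\beta_\alpha-\beta^t\|^2=O_p(p/n).
\]
(ii) If $n\beta_{\min}^2/\{d_n+(c_n-p-\Delta_n)_+\}\to\infty$, then
\begin{equation}\label{exact}
P(\hat M_\alpha=M^t)=P(\chi^2_{p-s}+\Delta_n\le\chi^2_{1-\alpha,p+1})+o(1).
\end{equation}
\end{thm}

Suppose that $\alpha$ is fixed. If $\bq\sqrt p\to0$, then $\Delta_n$ can be dropped and the signal condition reduces to (\ref{signal}). For fixed $p$ this is the limit that Wilks' theorem gives. It is about $0.93$ when $(p,s,\alpha)=(10,5,0.5)$, whereas the bound $1-\alpha$ is $0.5$. If $p\to\infty$, the right side of (\ref{exact}) equals
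\[
\Phi\Big(z_{1-\alpha}+\frac{s-\Delta_n}{\sqrt{2p}}\Big)+o(1),
\]
where $\Phi$ is the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. Hence the bound $1-\alpha$ holds if and only if $\Delta_n\le s+o(\sqrt p)$, and selection is consistent if and only if $(s-\Delta_n)/\sqrt p\to\infty$.

The idea of the proof is that the error in the quadratic approximation to $\lambda(\beta^t)$ can have a large mean but always has a small variance. We use the self-concordance of $b$ (Bach, 2010):
\begin{equation}\label{sc}
|b^{(j)}|\le C_jb''\quad(j\ge2),\qquad e^{-|v|}\le b''(\eta+v)/b''(\eta)\le e^{|v|}.
\end{equation}
We also use the following inequality, in which $e_l$ is the $l$th coordinate vector:
\begin{equation}\label{poincare}
\operatorname{Var}f(Y)\le\sum_lw_lE\max_\pm\{f(Y\pm e_l)-f(Y)\}^2 .
\end{equation}
For binomial responses it is the Efron--Stein inequality applied to the Bernoulli summands. For Poisson responses it follows from the Poisson Poincar\'e inequality. See Boucheron, Lugosi and Massart (2013, Chapter 3).

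\pf{Proof of Theorem \ref{thm1}}
{\it Step 1: moments.} Let $M$ be $M^t$ or the full model. Write $X_M$ for its design matrix, ${\cal V}$ for its column space and $d=|M|+1$. Put
\[
W=\operatorname{diag}(w_i),\quad Q=X_M(X_M^TWX_M)^{-1}X_M^T,\quad \eps=Y-EY,\quad\delta=Q\eps,
\]
and let $q_i=Q_{ii}$ and $\|v\|_w^2=v^TWv$. Then $QWQ=Q$, $|Q_{il}|\le\bq$ and $\sum_iw_iq_i=d$. For $v\in{\cal V}$ we have $|v_i|\le\sqrt{q_i}\|v\|_w$ and $\eps^Tv=\delta^TWv$. The variable $\|\delta\|_w^2=\eps^TQ\eps$ has mean $d$ and variance $2d+\sum_ib^{(4)}(\eta_i^t)q_i^2\le Cd$.

By (\ref{sc}), the cumulant generating function of $\delta_i$ and its first derivative are $O(q_i)$ on $[-2,2]$, and its $j$th derivative is $O(\bq^{j-2}q_i)$ for $j\ge2$. Therefore $|E\delta_i^3|+E(\delta_i^4e^{2|\delta_i|})\le C\bq q_i$. With
\[
T_3=\sum_ib'''(\eta^t_i)\delta_i^3,\qquad T_4=\sum_iw_i\delta_i^4e^{2|\delta_i|},
\]
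we obtain $|ET_3|+ET_4\le Cd\bq$.

\smallskip\noindent{\it Step 2: concentration of the remainder.} Write $F(\eta^t+v)-F(\eta^t)=H(v)-\eps^Tv$, where
\[
H(v)=\sum_i\{b(\eta_i^t+v_i)-b(\eta_i^t)-b'(\eta_i^t)v_i\},
\]
and let ${\cal B}=\{v\in{\cal V}:\|v\|_w^2\le K_n\}$. For $v\in{\cal B}$, assumption (\ref{a3}) applies to $J=\{i:|v_i|>1\}$. Together with (\ref{sc}) it bounds the Hessian of $H$ from below on ${\cal V}$, so that
\begin{equation}\label{convex}
\{\nabla H(v)-\nabla H(v')\}^T(v-v')\ge c\|v-v'\|_w^2,\quad H(v)\ge c\|v\|_w^2\qquad(v,v'\in{\cal B}).
\end{equation}
For each $\eps\in\mathbb R^n$, let $\hat v$ maximize $\eps^Tv-H(v)$ over ${\cal B}$, and let $\tilde\Lambda$ be twice the maximum. By (\ref{convex}), the map $\delta\mapsto\hat v$ is $C$-Lipschitz in $\|\cdot\|_w$. In particular $\|\hat v\|_w\le C\|\delta\|_w$ and $0\le\tilde\Lambda\le C\|\delta\|_w^2$. Since $K_n/d\to\infty$, with high probability $\hat v$ is interior to ${\cal B}$ and $\tilde\Lambda=2\{F(\eta^t)-F_M\}$.

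Put $R=\tilde\Lambda-\eps^TQ\eps$ and $u=\hat v-\delta$. The gradient of $R$ in $\eps$ is $2u$. Changing $\eps_l$ by at most one changes $\delta$ by at most $\sqrt{q_l}$ in $\|\cdot\|_w$, and hence changes $u_l$ by at most $Cq_l$. Thus (\ref{poincare}) gives
\[
\operatorname{Var}R\le C(E\|u\|_w^2+d\bq).
\]
If $\delta\in{\cal B}$, the optimality of $\hat v$, (\ref{convex}) and (\ref{sc}) give
\[
c\|u\|_w^2\le\{W\delta-\nabla H(\delta)\}^Tu\le CT_4^{1/2}\|u\|_w .
\]
All three terms are therefore $O(T_4)$. By concavity, the middle term bounds the non-negative difference $\tilde\Lambda/2-\{\eps^T\delta-H(\delta)\}$. Taylor expansion of $H(\delta)$ then gives $R=-T_3/3+O(T_4)$. If $\delta\notin{\cal B}$, we use instead $|T_3|\le C(\|\delta\|_w^2+T_4)$. In both cases,
\[
|R+T_3/3|+\|u\|_w^2\le CT_4+C\|\delta\|_w^2\,1\{\|\delta\|_w^2>K_n\}.
\]
Once $K_n\ge2d$, the last term is at most $C(\|\delta\|_w^2-d)^2/K_n$, whose mean is $o(1)$. We conclude that
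\begin{equation}\label{rem}
|ER|+\operatorname{Var}R\le Cd\bq+o(1).
\end{equation}

\smallskip\noindent{\it Step 3: the quadratic forms.} From now on $Q$, $q_l$, $\delta$ and $R$ refer to the full model, and $Q_t$ is the matrix for $M^t$. Let $S$ be $Q$ or $Q-Q_t$. Then $S\succeq0$, $SWS=S$ and $S_{ll}\le q_l$. If $\eps$ were $N(0,W)$, the form $\eps^TS\eps$ would be $\chi^2_{p+1}$ or $\chi^2_{p-s}$, respectively.

Split each $\eps_l$ into independent centred pieces that are Bernoulli, or Poisson with parameter at most one. The absolute moments of order $j\ge2$ of a piece are at most $C_j$ times its variance, and the same holds for a centred normal variable with that variance. Let $\psi$ have three bounded derivatives, and replace the pieces by these normal variables, one at a time, in $E\psi\{(\eps^TS\eps-t)/\sqrt p\}$. The third derivative in $\eps_l$ is bounded by
\[
C\{p^{-3/2}|(S\eps)_l|^3+p^{-1}q_l|(S\eps)_l|\}.
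\]
At every stage, $E(S\eps)_l^2\le q_l$ and $E(S\eps)_l^4\le C\bq q_l$. The total error is thus at most $C\bq^{1/2}\sum_lw_lq_l/p\to0$, uniformly in $t$. Combined with (\ref{rem}), this shows that $\Delta_n=ER+o(\sqrt p)=O(p\bq)+o(\sqrt p)$. Using also $s\bq=o(\sqrt p)$, we get
\begin{equation}\label{expand}
\lambda(\beta^t)=p+\Delta_n+O_p(\sqrt p),\qquad\lambda(M^t)=\eps^T(Q-Q_t)\eps+\Delta_n+o_p(\sqrt p).
\end{equation}
Moreover, $\limsup_nP(|\chi^2_{p-s}+\Delta_n-c_n|\le a\sqrt p)\to0$ as $a\downarrow0$. For bounded $p$ this holds because $\Delta_n\to0$ and $\liminf c_n>0$. For $p\to\infty$ it follows from the central limit theorem when $s\le p/2$, and from $c_n-\Delta_n\ge p-o(p)$ when $s>p/2$. Hence $P\{\lambda(M^t)\le c_n\}$ equals the right side of (\ref{exact}).

\smallskip\noindent{\it Step 4: estimation and selection.} Put $v=X(\beta-\beta^t)$. If $\lambda(\beta)\le c_n$, then $H(v)-\eps^Tv\le c_n/2=O(p)$. On ${\cal B}$ the left side is at least $c\|v\|_w^2-\|\delta\|_w\|v\|_w$. By convexity, $\|v\|_w^2=O_p(p)$ uniformly over all such $\beta$. So the maximum likelihood estimators exist with high probability, and (i) follows from (\ref{a1}).

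For (ii), it remains to reject all $M\ne M^t$ with $|M|\le s$, and we may assume $s\ge1$. By (\ref{a1}) and (\ref{sc}), the cumulant generating function of each coordinate of $X^T\eps$ is at most $C\log(ep)$ at $\pm\{\log(ep)/n\}^{1/2}$. Hence $\|X^T\eps\|_\infty=O_p(\sqrt{n\log(ep)})$. Uniformly over $\beta$ supported on these models,
\[
|\eps^Tv|\le O_p(\sqrt{d_n})\|v\|_w,\qquad\|v\|_w^2\ge cn\beta_{\min}^2 .
\]
Choose $t_n$ with $d_n+(c_n-p-\Delta_n)_+\ll t_n^2\ll\min(K_n,n\beta_{\min}^2)$. Shrink $v$ to norm $t_n$, apply (\ref{convex}), and use convexity along the ray. With high probability this gives $\lambda(M)\ge\lambda(\beta^t)+ct_n^2$ for all these models. By (\ref{expand}), the right side exceeds $c_n$ with high probability. \done

\section{Regression with normal predictors}

We now evaluate the shift. In this section and the next, the rows of predictors are independent $N(0,\Sigma)$ vectors with $\Sigma\succeq cI$, and $p\to\infty$. We write $\eta^t_i=\beta_0+\gamma U_i$ with $U_i\sim N(0,1)$, and keep $\beta_0$ and $\gamma>0$ fixed. Probabilities include the randomness of $X$. Since $s\beta_{\min}^2\le C$, condition (\ref{signal}) implies $s^2=o(n)$.

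Let $U\sim N(0,1)$ and $a_j=Eb^{(j)}(\beta_0+\gamma U)$. Let $\omega$ be the variance of the density proportional to $b''(\beta_0+\gamma u)e^{-u^2/2}$. Define
\[
\Delta_n^*=\begin{cases}
\dfrac{1-\omega}{4a_2\gamma^2\omega}\cdot\dfrac{p^2}{n}&\text{for logistic regression},\\[3mm]
\dfrac{e^{\gamma^2/2-\beta_0}}{6}\cdot\dfrac{p^3}{n^2}&\text{for Poisson regression}.
\end{cases}
\]
We show below that $\omega<1$ in the logistic case, so both constants are positive.

\begin{thm}\label{thm2}
There is $\kappa_0>0$, depending only on $b$, $\beta_0$ and $\gamma$, with the following property. If $p\le\kappa_0n$ and (\ref{signal}) holds, then for each fixed $\alpha\in(0,1)$,
\begin{equation}\label{normal}
P(\hat M_\alpha=M^t)=\Phi\Big(z_{1-\alpha}+\frac{s-\Delta_n^*}{\sqrt{2p}}\Big)+o(1).
\end{equation}
If also $s=o(\sqrt p)$, then $\liminf P(\hat M_\alpha=M^t)\ge1-\alpha$ holds (i) for logistic regression if and only if $p=o(n^{2/3})$, and (ii) for Poisson regression if and only if $p=o(n^{4/5})$. The probability tends to zero when $p/n^{2/3}\to\infty$ in case (i) and when $p/n^{4/5}\to\infty$ in case (ii).
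\end{thm}

The term of order $p^2/n$ corresponds to the Bartlett correction of Cordeiro (1983). It cancels for Poisson regression with an intercept, which explains the larger exponent. We prepare the proof in a range of dimensions that also serves Section 4.

\subsection{The centre of the log-likelihood ratio}

Let $(U,Y)$ be a single observation, and let $g\sim N(0,1)$ be independent of it. Put $z=(1,U)^T$, $\theta^t=(\beta_0,\gamma)^T$, $\eta^t=z^T\theta^t$ and $\ell(\eta)=b(\eta)-Y\eta$. With $m=\infty$ in the Poisson case, define
\begin{equation}\label{kstar}
\kappa^*=\inf_\theta E\big[(z^T\theta+g)_+^2\,1\{Y<m\}+(z^T\theta+g)_-^2\,1\{Y>0\}\big].
\end{equation}
For binary responses, the full maximum likelihood estimator exists with probability tending to one if $\lim p/n<\kappa^*$, and to zero if $\lim p/n>\kappa^*$ (Cand\`es and Sur, 2020). Koriyama and Bellec (2025) prove the corresponding result for binomial and Poisson models without intercept.

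Given $\theta=(\theta_0,\theta_1)^T$ and $\sigma,k\ge0$, put $\xi=z^T\theta+\sigma g$ and $\tau=\sigma k$. Let $\rho$ be the unique root of
\[
\rho=Y-b'(\xi+\tau\rho),
\]
and put $h=g+k\rho$ and $\nu^2=E\rho^2$. The root lies between $0$ and $\rho_0=Y-b'(\xi)$. On the interval between $\xi$ and $\xi+\tau\rho$, the $j$th derivative of $b$ is bounded by $C_j\{Y+b'(\xi)\}$ for every $j\ge1$. These bounds have moments of all orders, locally uniformly in the parameters, and justify the differentiations and expansions below. Consider the equations
\begin{equation}\label{system}
E(z\rho)=0,\qquad E(h\rho)=0,\qquad k^2\nu^2=\kappa .
\end{equation}
They are a version, with intercept, of the system of Sur and Cand\`es (2019). At a solution, write
\[
\eta^\kappa=z^T\theta+\sigma h,\quad w=b''(\eta^\kappa),\quad\Gamma=E\frac{w}{1+\tau w},\quad L(\kappa)=2E\{\ell(\eta^t)-\ell(\eta^\kappa)\}.
\]
The next lemma adapts the Hilbert space argument of Koriyama and Bellec (2025).

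\begin{lem}\label{pop}
We have $0<\kappa^*\le1$. For $0\le\kappa<\kappa^*$, system (\ref{system}) has a unique solution $(\theta,\sigma,k)$. It is continuous in $\kappa$, equals $(\theta^t,0,0)$ at $\kappa=0$, and has $\theta_1>0$. For $\kappa>0$ we have $\sigma,k>0$ and
\begin{equation}\label{ident}
L'(\kappa)=\sigma^2/\tau=\nu^2/\Gamma,\qquad\kappa=\tau\Gamma .
\end{equation}
\end{lem}

\pf{Proof} Let ${\cal R}$ be the closed cone of $v\in L^2$ with $v\le0$ on $\{Y<m\}$ and $v\ge0$ on $\{Y>0\}$. The expectation in (\ref{kstar}) is the squared distance from $z^T\theta+g$ to ${\cal R}$. Both events have positive probability given $(U,g)$, so ${\cal R}$ contains no non-zero function of $(U,g)$. The distance is therefore positive and tends to infinity with $\|\theta\|$. Hence $0<\kappa^*\le Eg^2=1$.

Fix $0<\kappa<\kappa^*$, and let
\[
{\cal K}_\kappa=\{z^T\theta+\sigma g+u:\ \theta\in\mathbb R^2,\ \sigma\ge0,\ Eu^2\le\sigma^2\kappa\}.
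\]
We claim that $(\theta,\sigma)$ is bounded over the elements with $E\ell(\eta)\le E\ell(\eta^t)$. Otherwise, dividing by $\|\theta\|+\sigma$ and taking a weak limit gives $v\in{\cal K}_\kappa$ with $\|\theta\|+\sigma=1$. The functional $E\ell$ is convex and, by Fatou's lemma, lower semicontinuous on $L^2$. It is thus weakly lower semicontinuous, and $E\ell(\eta^t+av)\le E\ell(\eta^t)$ for all $a>0$. Monotone convergence of the difference quotients as $a\to\infty$ gives $E\{(m-Y)v_++Yv_-\}\le0$, that is, $v\in{\cal R}$. This is impossible if $\sigma=0$, and contradicts $\kappa<\kappa^*$ if $\sigma>0$.

By weak compactness, $E\ell$ has a minimizer $\eta=\xi+u$ on ${\cal K}_\kappa$. Its $\sigma$ is positive, because $\eta^t$ is optimal among elements with $\sigma=0$, and $g+\sqrt\kappa\operatorname{sign}\{Y-b'(\eta^t)\}$ is a descent direction there. For $\tau>0$, let $u_\tau$ minimize $\ell(\xi+u)+u^2/(2\tau)$ pointwise. Then $Eu_\tau^2$ is continuous in $\tau$, tends to zero as $\tau\to0$, and tends to infinity as $\tau\to\infty$ because $P(Y=0)>0$. For some $\tau$ it equals $\sigma^2\kappa$, and this $u_\tau$ is the unique optimal $u$. So $u=\tau\rho$, and $k=\tau/\sigma$ satisfies $k^2\nu^2=\kappa$. Varying $\theta$ and rescaling $\eta$ give $E(z\rho)=E(\eta\rho)=0$. Hence (\ref{system}) holds.

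Every solution of (\ref{system}) satisfies
\begin{equation}\label{hg}
E(g\rho)=-k\nu^2=-\nu\sqrt\kappa,\qquad E(hg)=1-\kappa .
\end{equation}
For solutions at $\kappa_1$ and $\kappa_2$, convexity and the Cauchy--Schwarz inequality give
\begin{equation}\label{env}
L(\kappa_2)-L(\kappa_1)\le2E(\rho_1\eta^{\kappa_2})\le2\sigma_2\nu_1(\sqrt{\kappa_2}-\sqrt{\kappa_1}).
\end{equation}
The first inequality is strict unless the two variables $\eta^\kappa$ agree. Applying it in both directions with $\kappa_1=\kappa_2$ shows that $\eta^\kappa$ is unique. This determines $\rho$, $k$ and $h$, and then $\sigma$ and $\theta$ by (\ref{hg}).

On compact subsets of $[0,\kappa^*)$, the pair $(\theta,\sigma)$ and the $L^2$ norm of $\eta^\kappa$ are bounded. Since $|\rho|=b'(\eta^\kappa)$ on $\{Y=0\}$, the number $\nu$ is bounded away from zero, so $k$ is bounded too. Uniqueness now implies continuity. Then (\ref{env}), used in both directions, gives $L'=\sigma\nu/\sqrt\kappa=\sigma/k$. Integration by parts gives $E(g\rho)=-\sigma\Gamma$, and (\ref{ident}) follows from (\ref{hg}).

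Finally, if $\theta_1=0$, then $\rho$ is a function of $(Y,g)$ that is strictly increasing in $Y$. So $E(\rho\mid U)$ is strictly increasing and $E(U\rho)>0$, contrary to (\ref{system}). By continuity $\theta_1>0$. \done

\subsection{Logistic and Poisson expansions}

\begin{lem}\label{series}
As $\kappa\to0$, we have $\sigma^2\sim\tau\sim\kappa/a_2$ and $\theta-\theta^t=O(\kappa)$. For logistic and Poisson regression, respectively,
\[
L(\kappa)=\kappa+\frac{1-\omega}{4a_2\gamma^2\omega}\kappa^2+O(\kappa^3),\qquad
L(\kappa)=\kappa+\frac{e^{\gamma^2/2-\beta_0}}6\kappa^3+O(\kappa^4).
\]
In the logistic case $\omega<1$.
\end{lem}

\pf{Proof} Both $\nu^2$ and $\Gamma$ tend to $a_2$, so (\ref{ident}) gives $\sigma^2\sim\tau\sim\kappa/a_2$. Remainders of random variables below hold in every $L^j$. Put
\[
{\cal J}=E\{b''(\eta^t)zz^T\},\qquad v=E\{b'''(\eta^t)z\},\qquad a_{22}=E\{b''(\eta^t)^2\}.
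\]
We have $\rho=\rho_0-\tau b''(\xi)\rho_0+O(\tau^2)$. Expand around $\eta^t$, and note that odd powers of $g$ have mean zero. The equation $E(z\rho)=0$ becomes
\[
{\cal J}(\theta-\theta^t)+\sigma^2v/2=O(\|\theta-\theta^t\|^2+\tau^2).
\]
Hence $\theta-\theta^t=-\sigma^2{\cal J}^{-1}v/2+O(\tau^2)$. In the same way,
\begin{align*}
\nu^2&=a_2+(\sigma^2-2\tau)a_{22}+O(\tau^2),\\
\Gamma&=a_2+v^T(\theta-\theta^t)+\sigma^2a_4/2-\tau a_{22}+O(\tau^2).
\end{align*}
By (\ref{ident}), $\sigma^2=\tau+O(\tau^2)$, and therefore
\begin{equation}\label{first}
L'(\kappa)=1+\frac{v^T{\cal J}^{-1}v-a_4}{2a_2^2}\,\kappa+O(\kappa^2).
\end{equation}
Integration by parts shows that the density defining $\omega$ has mean $\bar u=\gamma a_3/a_2$, and that $\omega=1-\gamma^2A_0/a_2$ with $A_0=a_3^2/a_2-a_4$. In the basis $(1,U-\bar u)$ we have ${\cal J}=\operatorname{diag}(a_2,a_2\omega)$ and $v=(a_3,-\gamma A_0)^T$. Thus
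\[
v^T{\cal J}^{-1}v-a_4=A_0/\omega=a_2(1-\omega)/(\gamma^2\omega).
\]

For logistic regression, integrating (\ref{first}) gives the stated expansion. Under the density defining $\omega$, another integration by parts gives $\omega=1+\gamma\operatorname{Cov}\{U,(\log b'')'(\eta^t)\}$. Since $(\log b'')'$ is strictly decreasing, $\omega<1$.

For Poisson regression, $\omega=1$ and ${\cal J}^{-1}v=(1,0)^T$. So (\ref{ident}) and (\ref{first}) give $\sigma^2=\tau+O(\tau^3)$. Put $\mu=e^{\eta^t}$, $\mu_j=E\mu^j$ and $V=e^\xi$. Then $V=\mu\exp(\sigma g-\sigma^2/2+z^Td)$ for a vector $d=O(\tau^2)$, and
\[
\rho=\rho_0-\tau V\rho_0+\tau^2(V^2\rho_0-V\rho_0^2/2)+O(\tau^3).
\]
The conditional Poisson and lognormal moments give
\begin{align*}
E\rho_0^2&=\mu_1+(\tau+\tau^2/2)\mu_2+O(\tau^3),&E(V\rho_0^2)&=\mu_2+\tau\mu_3+O(\tau^2),\\
E(V^2\rho_0^2)&=\mu_3+O(\tau),&E(V\rho_0^3)&=\mu_2+O(\tau).
\end{align*}
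Also $w=Y-\rho$, so $Ew=\mu_1$, $Ew^2=(1+\tau)\mu_2+O(\tau^2)$ and $Ew^3=\mu_3+O(\tau)$. Consequently,
\begin{align*}
\nu^2&=\mu_1-\tau\mu_2+\tau^2(\mu_3-\mu_2/2)+O(\tau^3),\\
\Gamma&=\mu_1-\tau\mu_2+\tau^2(\mu_3-\mu_2)+O(\tau^3).
\end{align*}
Hence $L'(\kappa)=1+\mu_2\kappa^2/(2\mu_1^3)+O(\kappa^3)$, where $\mu_2/\mu_1^3=e^{\gamma^2/2-\beta_0}$. \done

\subsection{Comparison with a single normal predictor}

We replace the many inactive predictors by one normal vector that may be perturbed within a ball. Reductions of this kind go back to Gordon (1988). For selection we need bounds that hold uniformly over sparse models.

Let $\kappa=\kappa_n$ stay in a compact subset of $[0,\kappa^*)$, and let $r=\sqrt{n\kappa}+x\ge0$ with $x$ bounded. From now on $g\sim N(0,I_n)$ is independent of the data, and $\rho,h,\eta^\kappa,w$ are the $n$-vectors computed from $(U_i,Y_i,g_i)$. Define $\beta^\kappa$ by $X\beta^\kappa=\theta_0\mathbf 1+\theta_1U$, with slopes equal to $\theta_1/\gamma$ times those of $\beta^t$. Put
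\begin{gather*}
G(\beta)=\inf\{F(X\beta+t(g+u)):t\ge0,\ \|u\|\le r\},\\
\zeta=r-k\|\rho\|,\qquad A=F(\eta^\kappa)-\sigma\zeta\|\rho\|.
\end{gather*}

\begin{lem}\label{aux}
(a) We have $2\{F(\eta^t)-A\}-nL(\kappa)=O_p(1+\sqrt{n\kappa})$. If $\kappa\to0$, $n\kappa\to\infty$ and $x$ is fixed, the left side divided by $\sqrt{n\kappa}$ converges in law to $N(2x,4)$.

(b) The infimum of $G(\beta)$ over $X\beta\in\operatorname{span}(\mathbf 1,U)$ is $A+O_p(1)$.

(c) Let $s'\ge s$, and let $\varepsilon_n$ be bounded with $n\varepsilon_n^2/\{s'\log(ep)\}\to\infty$. With high probability, $G(\beta)\ge A+cn\varepsilon_n^2$ for all $\beta$ with at most $s'$ non-zero slopes and $\|\beta-\beta^\kappa\|\ge\varepsilon_n$.
\end{lem}

\pf{Proof} We have $\|\rho\|=\nu\sqrt n+O_p(1)$ and $\zeta=x+O_p(k)$. Each summand of $2\{F(\eta^t)-F(\eta^\kappa)\}$ has mean $L(\kappa)$. By convexity it lies between $2\rho_i(\eta_i^\kappa-\eta_i^t)$ and $2\eps_i(\eta_i^\kappa-\eta_i^t)$, where $\eps_i=Y_i-b'(\eta^t_i)$. By Lemma \ref{series}, the summand divided by $\sqrt\kappa$ is bounded in $L^2$, and it converges in $L^2$ to $2\eps_ig_i/\sqrt{a_2}$ as $\kappa\to0$. This limit has variance 4. The remaining term $2\sigma\zeta\|\rho\|$ is $O_p(\sqrt{n\kappa})$, and it equals $\{2x+o_p(1)\}\sqrt{n\kappa}$ if $\kappa\to0$. This proves (a).

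For (b) and (c), put $K=1$ and $K=s'\log(ep)$, respectively, so that $K=o(n)$. For $\beta$ in the relevant class and $t\ge0$, let
\[
f=X(\beta-\beta^\kappa)+(t-\sigma)h,\qquad\|f\|_*^2=Ef_1^2 .
\]
By (\ref{hg}), $E(f_1g_1)=(t-\sigma)(1-\kappa)$. Hence $|t-\sigma|\le C\|f\|_*$, and the normal variable $x_1^T(\beta-\beta^\kappa)$ has $L^2$ norm at most $C\|f\|_*$. It follows that $\|\beta-\beta^\kappa\|\le C\|f\|_*$ and $Ef_1^4\le C\|f\|_*^4$. With $\tilde w_i=\min(w_i,1)$, we claim that with high probability, uniformly in $f$,
\begin{equation}\label{unif}
\sum_i\tilde w_i|f_i|\ge cn\|f\|_*,\qquad|\rho^Tf|\le O_p(\sqrt{nK})\|f\|_* .
\end{equation}

The first bound is a small-ball estimate (Mendelson, 2015). The Paley--Zygmund inequality and the tightness of $\eta_1^\kappa$ give $P(|f_1|\ge\|f\|_*/2,\ w_1\ge c)\ge c$. These events are unions of two half-spaces in $(x_1,h_1)$, intersected with a fixed set. Their $n$th shatter coefficient is polynomial in case (b), and at most $(ep)^{2s'}(en/s')^{Cs'}=e^{o(n)}$ in case (c). The Vapnik--Chervonenkis inequality now gives the bound.

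For the second bound, decompose $f$ into a combination of $\mathbf 1,U,h$ and a centred normal part that is independent of $(U,Y,g)$. The three coefficients and the standard deviation of the normal part are at most $C\|f\|_*$. By (\ref{system}), the inner products of $\rho$ with $\mathbf 1,U,h$ are $O_p(\sqrt n)$. The normal part vanishes in case (b). In case (c), fix a support for $\beta-\beta^\kappa$. Given $\rho$, the largest inner product of $\rho/\|\rho\|$ with a normal part of standard deviation at most one is a $\chi$ variable with at most $2s'$ degrees of freedom. A union bound over supports proves (\ref{unif}).

Now let $\eta=X\beta+t(g+u)$ with $\|u\|\le r$, and put $y=u-r\rho/\|\rho\|$. Then
\[
\eta-\eta^\kappa=f+ty+t\zeta\rho/\|\rho\|,\qquad\|y\|^2\le-2r\rho^Ty/\|\rho\|.
\]
In particular, $-\rho^Ty\ge c\|y\|^2$ with high probability. For $0\le a\le1$, we have $e^{-|v|}+|v|-1\ge a|v|-a^2$. Since $\nabla F(\eta^\kappa)=-\rho$, inequalities (\ref{sc}) and (\ref{unif}) give
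\begin{align*}
F(\eta)-F(\eta^\kappa)&\ge-\rho^T(\eta-\eta^\kappa)+a\sum_i\tilde w_i|\eta_i-\eta^\kappa_i|-na^2\\
&\ge-\rho^Tf-t\zeta\|\rho\|+ct\|y\|^2+acn\|f\|_*-at\sqrt n(\|y\|+|\zeta|)-na^2 .
\end{align*}
The terms containing $y$ sum to at least $-Ctna^2$. Take $a=a_0\|f\|_*/(1+\|f\|_*)$ for a small constant $a_0$. Using $|t-\sigma|\le C\|f\|_*$ and $1+t\le C(1+\|f\|_*)$, we obtain
\[
F(\eta)\ge A+cn\frac{\|f\|_*^2}{1+\|f\|_*}-O_p(\sqrt{nK})\|f\|_* .
\]
This proves (c), where $\|f\|_*\ge c\varepsilon_n$, and the lower bound in (b).

For the upper bound, take $\beta=\beta^\kappa$, $t=\sigma$ and $y=0$. By (\ref{sc}),
\[
F(\eta)\le A+\sigma^2\zeta^2e^{\sigma|\zeta|}\sum_iw_i\rho_i^2/\|\rho\|^2=A+O_p(1).
\]
This completes the proof. \done

The link with the original problem comes from two known facts about a closed convex cone ${\cal C}\subset\mathbb R^n$ that is not a subspace. Let $v_0,\dots,v_n$ be its conic intrinsic volumes, which form a probability distribution. First, $\dist^2(g,{\cal C})$ is distributed as the mixture of the laws $\chi^2_{n-i}$ with weights $v_i$ (McCoy and Tropp, 2014). Second, a uniformly random subspace ${\cal L}_j$ of dimension $1\le j<n$ meets ${\cal C}\setminus\{0\}$ with probability between $\sum_{i>n-j}v_i$ and $\sum_{i\ge n-j}v_i$. This is the Crofton formula combined with the interlacing inequalities (Amelunxen, Lotz, McCoy and Tropp, 2014, Section 5).

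It follows that each open convex cone $O$ has an associated variable $N\in\{0,\dots,n,\infty\}$ with
\begin{equation}\label{crofton}
\dist(g,O)\stackrel d=\chi_N,\qquad P(N<j)\le P({\cal L}_j\cap O\ne\emptyset)\le P(N\le j).
\end{equation}
Indeed, take $N=\infty$ if $O$ is empty and $N=0$ if $O=\mathbb R^n$. Otherwise $0\notin O$. Exhaust $O$ by increasing compact convex sets, apply the two facts to the cones they generate, and pass to a subsequence along which the intrinsic volumes converge. Since $P(\chi_j^2<j)$ is bounded away from $0$ and $1$, (\ref{crofton}) implies
\begin{equation}\label{gordon}
\begin{split}
P({\cal L}_j\cap O\ne\emptyset)&\le CP\{\dist(g,O)<\sqrt j\},\\
P({\cal L}_j\cap O=\emptyset)&\le CP\{\dist(g,O)\ge\sqrt j\}.
\end{split}
\end{equation}

\begin{lem}\label{centre}
If $p\to\infty$ and $\limsup p/n<\kappa^*$, then $\lambda(\beta^t)=nL(p/n)+O_p(\sqrt p)$. If also $p=o(n)$, then $\{\lambda(\beta^t)-nL(p/n)\}/\sqrt{2p}$ converges in law to $N(0,1)$.
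\end{lem}

\pf{Proof} The column space of $X$ is $\operatorname{span}(\mathbf 1,U)+{\cal L}_{p-1}$, where ${\cal L}_{p-1}$ is uniformly distributed and independent of $(U,Y)$. Put $\kappa=p/n$ and $a=nL(\kappa)+y\sqrt p$ for a real number $y$. Let $O$ be the open convex cone of vectors $v$ such that
\[
2\{F(\eta^t)-F(\eta+tv)\}>a\quad\text{for some }t>0,\ \eta\in\operatorname{span}(\mathbf 1,U).
\]
Then $\lambda(\beta^t)>a$ exactly when ${\cal L}_{p-1}$ meets $O$. For $r>0$, we have $\dist(g,O)<r$ exactly when $2\{F(\eta^t)-\inf G\}>a$, with the infimum of Lemma \ref{aux}(b). Apply (\ref{gordon}) given $(U,Y)$ and average. The first assertion then follows from Lemma \ref{aux}(a),(b).

If $p=o(n)$, the same lemma gives $P\{\dist(g,O)<\sqrt p+x\}\to\Phi(x-y/2)$. Averaging (\ref{crofton}) over $(U,Y)$, we find that $\chi_N-\sqrt p$ is asymptotically normal with mean $y/2$ and variance one. In particular, $N$ is finite with high probability and tends to infinity in probability. We remove the $\chi$ fluctuation as in Goldstein, Nourdin and Peccati (2017). Since $\chi_j-\sqrt j$ has a centred normal limit with variance $1/2$,
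\[
Ee^{it(\chi_N-\sqrt p)}=e^{-t^2/4}Ee^{it(\sqrt N-\sqrt p)}+o(1),
\]
where the expectations are restricted to $N<\infty$. So $\sqrt N-\sqrt p$ is asymptotically normal with mean $y/2$ and variance $1/2$. By (\ref{crofton}), $P\{\lambda(\beta^t)>a\}\to\Phi(-y/\sqrt2)$. \done

\pf{Proof of Theorem \ref{thm2}}
By Lemma \ref{series}, $nL(p/n)=p+\Delta_n^*\{1+O(p/n)\}$. Choose $\kappa_0<\kappa^*$ so small that this is at least $p+\Delta_n^*/2$.

Apply Lemma \ref{aux}(c) with $\kappa=r=0$, $s'=s$ and $\varepsilon_n=\beta_{\min}$. In this case $A=F(\eta^t)$, $\beta^\kappa=\beta^t$ and $F(X\beta)\ge G(\beta)$. With high probability, every $M\ne M^t$ with $|M|\le s$ therefore has $\lambda(M)\ge\lambda(\beta^t)+cn\beta_{\min}^2$. By Lemma \ref{centre} and (\ref{signal}), this exceeds $c_n=p+z_{1-\alpha}\sqrt{2p}+o(\sqrt p)$. Hence
\[
P(\hat M_\alpha=M^t)=P\{\lambda(M^t)\le c_n\}+o(1).
\]
Next, $\lambda(M^t)=\lambda(\beta^t)-s+O_p(\sqrt s)$. For bounded $s$ this follows from Wilks' theorem. For $s\to\infty$, apply Lemma \ref{centre} to the design $X_{M^t}$ and use $s^2=o(n)$.

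By passing to subsequences, it suffices to treat two cases. If $\Delta_n^*/\sqrt n\to\infty$, then $\Delta_n^*\gg s+\sqrt p$, and both sides of (\ref{normal}) tend to zero. If $\Delta_n^*=O(\sqrt n)$, then $p=o(n)$ and $nL(p/n)=p+\Delta_n^*+o(\sqrt p)$. Lemma \ref{centre} then gives (\ref{normal}) when $s=o(p)$, while both sides tend to one when $s\ge cp$. The remaining assertions follow by comparing $\Delta_n^*$ with $\sqrt p$. \done

\section{A recalibrated criterion}

The centre $nL(p/n)$ depends on the unknown $\beta_0$ and $\gamma$. We avoid estimating it by letting each model supply its own critical value. Append to $X_M$ a further $p+1$ columns of independent standard normal variables, and let $F_M^*$ be the infimum of $F$ over the enlarged column space. Let $c_\alpha(M)$ be the $(1-\alpha)$th quantile of $2(F_M-F_M^*)$ given the data, and call $M$ plausible if
\[
\lambda(M)\le c_\alpha(M).
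\]
The full model is always plausible. Let $\tilde M_\alpha$ be the smallest plausible model, with ties broken by likelihood, and let $\tilde\beta_\alpha$ be its maximum likelihood estimator. The rule requires no knowledge of $\Sigma$, $s$ or $\beta^t$.

Comparing predictors with artificial normal ones is an idea of Davies and D\"umbgen (2022), and it is related to the conditional randomization test of Cand\`es, Fan, Janson and Lv (2018). That idea protects the true model. What has to be shown is that all small incorrect models are rejected, although each has its own random critical value.

\begin{thm}\label{thm3}
In the setting of Section 3, suppose that $\limsup p/n<\kappa^*$ and that (\ref{signal}) holds. Fix $\alpha\in(0,1)$. (i) If also $n\beta_{\min}^2/(\sqrt p\log p)\to\infty$, then
\[
\|\tilde\beta_\alpha-\beta^t\|^2=O_p\{(s+\sqrt p)\log(p)/n\}=o_p(1).
\]
(ii) Without this additional condition,
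\[
\liminf_{n\to\infty}P(\tilde M_\alpha=M^t)\ge1-\alpha ,
\]
and the probability tends to one if $s/\sqrt p\to\infty$.
\end{thm}

Both signal conditions hold automatically when the non-zero coefficients are fixed, as in Tsao (2024a). If $s$ is bounded and $p$ is proportional to $n$, part (ii) allows any $\beta_{\min}\gg n^{-1/4}$. In the range where Theorem \ref{thm2} gives limiting probability zero, the recalibrated criterion thus has probability at least $1-\alpha-o(1)$. A diagonal argument also gives levels $\alpha_n\to0$ at which it is selection consistent.

\pf{Proof of Theorem \ref{thm3}}
Given $(X_{M^t},Y)$, the full column space has the same law as the space spanned by $X_{M^t}$ and $p-s$ independent standard normal columns. So $\lambda(M^t)$ is conditionally stochastically smaller than $2(F_{M^t}-F^*_{M^t})$. Since $c_\alpha(M^t)$ depends only on $(X_{M^t},Y)$, for every $n$ we have
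\begin{equation}\label{cover}
P(M^t\text{ is plausible})\ge1-\alpha .
\end{equation}

Let $P^*$ denote probability given the data, and put $\pi(M)=P^*(F_M^*\le F_\full)$. A model is plausible if $\pi(M)>\alpha$, and it is not plausible if $\pi(M)<\alpha$. Let $s'\ge s$ satisfy $s'\log(ep)=o(n\beta_{\min}^2)$, and let ${\cal U}$ consist of the models with $|M|\le s'$ and $M\not\supset M^t$. We show that
\begin{equation}\label{reject}
\max_{M\in{\cal U}}\pi(M)\stackrel p\longrightarrow0 .
\end{equation}
Let $O_M$ be the open convex cone of vectors $v$ such that $F(X\beta+tv)<F_\full+1$ for some $t>0$ and some $\beta$ supported on $M$. If $F_M^*\le F_\full$, the span of the artificial columns meets $O_M$. Take $\kappa=p/n$ and $r=\sqrt{p+1}$. By (\ref{gordon}),
\begin{equation}\label{onevector}
\max_{M\in{\cal U}}\pi(M)\le CP^*\Big\{\inf_\beta G(\beta)<F_\full+1\Big\},
\end{equation}
where $\beta$ ranges over the vectors supported on some $M\in{\cal U}$. One vector $g$ serves all the models, so no union bound is needed here.

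Each such $\beta$ has $\|\beta-\beta^\kappa\|\ge\theta_1\beta_{\min}/\gamma\ge c\beta_{\min}$ by Lemma \ref{pop}. Lemma \ref{aux}(c) therefore gives $\inf_\beta G(\beta)\ge A+cn\beta_{\min}^2$ with high probability. On the other hand, $F_\full=A+O_p(\sqrt p)$ by Lemmas \ref{aux}(a) and \ref{centre}. By (\ref{signal}), the right side of (\ref{onevector}) has mean tending to zero. This proves (\ref{reject}). Taking $s'=s$ and using (\ref{cover}) gives the lower bound in (ii).

Next, let $M'\supset M^t$ be a deterministic model with $\sqrt p\ll|M'|\ll n$. Lemma \ref{centre} applies both to $X$ and to the enlarged design of $M'$, which has $p+1+|M'|$ normal predictors. By (\ref{ident}), $L'$ is bounded away from zero on compact subsets of $[0,\kappa^*)$. Hence
\[
2(F_\full-F^*_{M'})=nL\Big(\frac{p+1+|M'|}n\Big)-nL\Big(\frac pn\Big)+O_p(\sqrt p)\ge c|M'|-O_p(\sqrt p).
\]
So $\pi(M')\to1$ in probability. The choice $M'=M^t$ completes the proof of (ii).

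For (i), let $t_n\to\infty$ sufficiently slowly, and put $s'=\min(p,s+\lceil t_n\sqrt p\rceil)$. By the last paragraph, a model of size $s'$ is plausible with high probability. By (\ref{reject}), we then have $|\tilde M_\alpha|\le s'$ and $\tilde M_\alpha\supset M^t$ with high probability, so $F_{\tilde M_\alpha}\le F(\eta^t)$. Apply Lemma \ref{aux}(c) with $\kappa=r=0$ and $\varepsilon_n^2=t_ns'\log(ep)/n$. It shows that, with high probability, $\tilde\beta_\alpha$ exists and lies within $\varepsilon_n$ of $\beta^t$. Since $t_n$ may diverge arbitrarily slowly, (i) follows. \done

\section{Concluding remarks}

The formulas above display two competing effects. The CMC allows $p+1$ degrees of freedom where the true model uses $p-s$, and this margin protects the true model. The nonlinearity of the likelihood shifts the log-likelihood ratio by $\Delta_n$. The bound $1-\alpha$ is lost when the shift exceeds the margin by an amount of order $\sqrt p$. The recalibrated criterion reproduces the shift in its critical value and so keeps the margin.

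Our results concern logistic and Poisson regression, whereas the theorem of Tsao (2024a) applies to any fixed-dimensional model that satisfies its assumptions. Theorem \ref{thm1} makes no distributional assumption on the predictors, but Theorems \ref{thm2} and \ref{thm3} use normality. We have not obtained a comparable recalibration for general designs with $p$ proportional to $n$. Like the original criterion, the recalibrated one requires a search over subsets, and its quantiles would in practice be simulated. Its finite sample accuracy remains to be studied.

\end{document}
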